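# Orthogonal ML under Feedback: Each Treatment Costs $\log N$ Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that estimates price elasticities from its own panel has set its prices in response to past sales. We determine how many treatment coefficients such data can support. Consider a partially linear panel with $N$ observations, $d$ treatments and sequentially exogenous errors, where $d$ is large relative to one cross-section and to $\log N$. The treatment residuals have conditional covariance with eigenvalues in $[a,b]$ and squared norm at most $bd$. The pricing rule is otherwise unknown. We show that each coefficient costs $(b/a)\log N$ observations, in place of the classical one. While $bd\log N$ stays below $aN$ by a fixed factor, the efficiency bound for a linear contrast is $\sigma^2/(aN-bd\log N)$. A one-pass estimator attains it under a dimension-free condition on the first stage. Past this threshold the minimax error is $\exp\{-(1+o(1))aN/(2bd)\}$. If $d$ is any fixed fraction of $N$, no estimator is uniformly consistent, even with Gaussian errors and a known first stage.

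## 1 Introduction

Demand analysis inside a firm involves many coefficients. Elasticities differ across products, and the sales of each product respond to many prices. The data also contain feedback, because this week's sales influence which prices move next week. The analyst can therefore assume that demand shocks are unpredictable from the past, but not that they are unrelated to future prices. How many coefficients can be included before inference on any one of them breaks down?

Chernozhukov, Goldman, Semenova and Taddy (2018), hereafter CGST, raise this question for Double ML in dynamic panels. They state that second stage least squares is root-$N$ normal with $d=o(N/\log N)$ treatments, given a matrix law of large numbers and first stage conditions that tighten with $d$. Their logarithm comes from the inequality of Rudelson (1999), and for light-tailed regressors it looks like an artifact of the proof. Under strict exogeneity, inference remains possible with $d$ proportional to $N$ (Cattaneo et al., 2018). For example, with independent $N(0,a\,\mathrm{Id})$ regressors, least squares has variance $\sigma^2/\{a(N-d-1)\}$.

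We show that under feedback the logarithm belongs to the problem, and we find its constant. Put
$$\gamma_N=\frac{bd\log N}{aN}.$$
The best attainable error for a linear contrast is as follows.

| Number of treatments | Minimax error |
|---|---|
| $\gamma_N\to\gamma<1$ | normal, with variance $\sigma^2/(aN-bd\log N)$ |
| $\gamma_N\to\gamma\in[1,\infty]$ and $d=o(N)$ | $\exp\{-(1+o(1))aN/(2bd)\}$, slower than root-$N$ |
| $\liminf d/N>0$ | bounded away from zero |

The lower bounds are the main contribution. They hold although every direction of the treatment vector receives fresh, mean-zero variation in every period. The proof constructs pricing rules under which the data carry no information about the sign of the contrast for about $(b/a)d\log N$ observations.

The closest work in econometrics is Mikusheva and Sølvsten (2024). They show that feedback can make least squares inconsistent when $d$ is proportional to $N$, and they correct it when the feedback is linear and lasts finitely many periods. Our result shows that no correction exists for general feedback. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) study dimension-dependent losses for adaptive designs. Their lower bounds do not require the regressors to have fresh variation in all directions. Lin et al. (2025) obtain semiparametric inference when the assignment rule is known, and Deshpande et al. (2023) do so under sparsity. Lu (2026) studies dense linear contrasts in random designs with $d>N$.

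Our estimator uses the decorrelating recursion of Deshpande et al. (2018), whose bias contracts as in the randomized Kaczmarz method (Strohmer and Vershynin, 2009). We change its step size so that the variance is fixed in advance, an idea found in Lai and Siegmund (1983) and Hadad et al. (2021). This choice attains the exact constant. The lower bound uses the familiar device of an informed player who steers an observer's posterior (Kyle, 1985; Aumann and Maschler, 1995). To our knowledge, the particular construction and the resulting bounds are new.

Section 2 gives examples and the model. Section 3 states the results. Section 4 discusses the first stage. Proofs are in the appendices.

## 2 Motivating Examples and the Feedback Model

### 2.1 Motivating Examples

**Example 1 (Heterogeneous Elasticities).** Let $Y_{it}$ be log sales, $P_{it}$ log price, and $W_{it}$ a $d$-vector of time-varying characteristics of the item and its market. The treatment is $D_{it}=P_{it}W_{it}$. Past sales affect which kinds of items have their prices varied. The conditional covariance of the treatment residuals therefore depends on earlier demand shocks.

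**Example 2 (Unrestricted Cross-Price Effects).** A firm sells $d$ products for $T$ periods. The log sales of one product depend on all $d$ log prices, with no exclusion restrictions, so $N=T$. The conditional covariance of the price residuals records which products tend to be discounted together, and the firm revises this pattern over time. By Theorem 3.2, root-$T$ inference on a single elasticity requires about $(b/a)d\log d$ periods. No fixed multiple of $d$ periods gives uniform consistency. Observing the other products' sales does not change this, since those sales may be pure noise.

### 2.2 The Econometric Model

There are $I$ items, $T$ periods and $N=IT$ observations. Stack the outcomes of period $t$ in $Y_t\in\mathbb R^I$ and the treatments in $D_t\in\mathbb R^{I\times d}$. Let $Z_t$ be the controls. Let $\Phi_t$ be the information available before period $t$, which includes the past of all items. The model is
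$$Y_t=D_t\beta_0+g_t+U_t,\qquad \mathbb E[U_t\mid \Phi_t,Z_t,D_t]=0, \tag{2.1}$$
$$D_t=m_t+V_t,\qquad \mathbb E[V_t\mid\Phi_t,Z_t]=0, \tag{2.2}$$
where $g_t$ and $m_t$ are unknown functions of $(\Phi_t,Z_t)$. The outcome reduced form is $l_t=m_t\beta_0+g_t$. The target is $\theta_0=\alpha'\beta_0$ for a given unit vector $\alpha$.

These are the equations of CGST. We do not assume stationarity, mixing, independence across groups of items, or a limit for the sample Gram matrix. Our eigenvalue condition is conditional on the past, whereas theirs is unconditional. Neither set of assumptions contains the other.

### 2.3 The Forward Fitting Recipe

**Definition 2.1 (Forward Fitting).**

1. In each period, use any learner to form predictions $\hat m_t$ and $\hat l_t$ from $(\Phi_t,Z_t)$.
2. Compute the residuals $X_t=D_t-\hat m_t$ and $\tilde Y_t=Y_t-\hat l_t$.
3. Pass the residuals, in time order, to the estimator of Definition 3.1.

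Later periods are not used for training, since they depend on the current shock. Define the first stage errors $\Delta_t=m_t-\hat m_t$ and $R_t=l_t-\hat l_t-\Delta_t\beta_0$. Then
$$X_t=V_t+\Delta_t,\qquad \tilde Y_t=X_t\beta_0+R_t+U_t. \tag{2.3}$$

## 3 Theoretical Results

### 3.1 High-Level Assumptions

The constants $0<a<b$, $\sigma>0$, $L>0$ and $K\ge3\sigma^4$ are fixed. Everything else may vary with $N$.

**Assumption 3.1 (Fresh Treatment Variation).** *Almost surely, the eigenvalues of $\Sigma_t=I^{-1}\mathbb E[V_t'V_t\mid\Phi_t]$ lie in $[a,b]$, and $\|V_t\|^2\le bd$.*

**Assumption 3.2 (Coefficients and Errors).** *We have $\|\beta_0\|\le L$. Conditionally on $(\Phi_t,Z_t,D_t)$, the vector $U_t$ has covariance $\sigma^2\mathrm{Id}$, and $u'U_t$ has fourth moment at most $K$ for every unit vector $u$.*

We measure the first stage errors by
$$\mathbf m_t^2=\frac1I\sup_{\|y\|=1}\mathbb E[\|\Delta_ty\|^2\mid\Phi_t],\qquad \mathbf l_t^2=\frac1I\sup_{\|y\|=1}\mathbb E[\|R_t\|^2+(R_t'V_ty)^2\mid\Phi_t].$$
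Their averages are $\bar{\mathbf m}^2=T^{-1}\sum_t\mathbb E\mathbf m_t^2$ and $\bar{\mathbf l}^2=T^{-1}\sum_t\mathbb E\mathbf l_t^2$.

**Assumption 3.3 (First Stage).** *Almost surely $\|X_t\|^2\le bd$. Moreover $\bar{\mathbf l}=o(1)$ and $\bar{\mathbf m}\,\bar{\mathbf l}=o(N^{-1/2})$.*

### 3.2 Estimation and Inference

**Definition 3.1 (Sequential Orthogonal Estimator).** *Fix $n\ge0$. Start from $r_1=\alpha$ and $Q_0=0$. For $t=1,\dots,T$, set*
$$\eta_t=\frac1{bd+(n-Q_{t-1})_+},\qquad w_t=\eta_tX_tr_t,\qquad r_{t+1}=r_t-X_t'w_t,$$
*and $Q_t=Q_{t-1}+q_t$. Here $q_t=\|X_tr_t\|^2/\|r_t\|^2$, with $q_t=\|X_t\alpha\|^2$ if $r_t=0$. The estimators are*
$$\hat\theta=\sum_tw_t'\tilde Y_t,\qquad \hat\sigma^2=\min_{\|\beta\|\le L}\frac1N\sum_t\|\tilde Y_t-X_t\beta\|^2.$$

The vector $r_t$ is the part of the contrast that the weights have not yet matched. The estimator first collects $n$ units of information. It then uses the remaining periods to shrink $r_t$, which removes the bias.

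**Theorem 3.1 (Upper Bounds).** *Let Assumptions 3.1 and 3.2 hold.*

*(a) Suppose that Assumption 3.3 holds and $\limsup\gamma_N<1$. Take $n=\{1-(\log N)^{-1/3}\}aN-bd\log N$. Then, along every sequence of such models,*
$$\sqrt{aN-bd\log N}\;\frac{\hat\theta-\theta_0}{\hat\sigma}\Rightarrow N(0,1),\qquad \hat\sigma\to_P\sigma.$$

*(b) Suppose that the first stage is known, and take $n=0$. Then for all $N$ and $d$,*
$$\mathbb E(\hat\theta-\theta_0)^2\le\frac{2\sigma^2}{bd}+2L^2\exp\Big(-\frac{aN}{bd}\Big).$$

Part (a) gives ordinary Wald intervals with $d$ of order $N/\log N$. It uses no sparsity and no model of the feedback.

### 3.3 The Efficiency Bound and the Limits of Estimation

Let $\mathcal P_N$ be the set of laws that satisfy Assumptions 3.1 and 3.2 with $g_t=0$ and $m_t=0$. A lower bound over $\mathcal P_N$ applies even to an analyst who knows the first stage.

We use the criterion of Huber (1968). For $p\in(0,1/2)$, let $\rho_N(p)$ be the infimum of the $r$ for which some estimator $\check\theta$ satisfies
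$$\sup_{P\in\mathcal P_N}P(\check\theta-\theta_0>r)\le p\quad\text{and}\quad\sup_{P\in\mathcal P_N}P(\check\theta-\theta_0<-r)\le p. \tag{3.1}$$
This is the half-length of the shortest equal-tailed, fixed-length confidence interval of level $1-2p$. Let $z_p$ be the upper $p$-quantile of $N(0,1)$.

**Theorem 3.2 (The Cost of Feedback).** *Fix $p\in(0,1/2)$, and let $N\to\infty$ with $I+\log N=o(d)$.*

*(a) If $\gamma_N\to\gamma\in[0,1)$, then*
$$\rho_N(p)=(1+o(1))\frac{z_p\,\sigma}{\sqrt{aN-bd\log N}}.$$

*(b) If $\gamma_N\to\gamma\in[1,\infty]$ and $d=o(N)$, then $\sqrt N\rho_N(p)\to\infty$ and*
$$\log\rho_N(p)=-(1+o(1))\frac{aN}{2bd}.$$
*For finite $\gamma$, this says $\rho_N(p)=N^{-1/(2\gamma)+o(1)}$.*

*(c) If $\liminf d/N>0$, then $\liminf\rho_N(p)>0$.*

*These statements remain true if the errors are required to be i.i.d. Gaussian. Parts (a) and (b) also remain true if the error events in (3.1) are intersected with*
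$$\mathcal W=\Big\{\lambda_{\min}\Big(N^{-1}\sum_tV_t'V_t\Big)\ge a\Big\}.$$

By part (a), no uniformly asymptotically normal estimator has a smaller variance than the one in Theorem 3.1. As $b/a$ approaches one, the effective sample size approaches $N-d\log N$.

The mechanism is as follows. Consider two Gaussian priors for $\beta_0$, centered at $\pm h\alpha$. We arrange that the two posteriors have means $\mu_t\pm\delta_t$ and a common covariance. In each period the prices carry a weak signal about $\beta_0$, which moves $\delta_t$ to a vector $\delta_{t+1}$ with $V_t\delta_{t+1}=0$. Sales then have the same predictive law under both priors.

Each observation multiplies $\|\delta_t\|^2$ by about $1+a/(bd)$. The signal stays weak enough for Assumption 3.1 until $\|\delta_t\|^2$ reaches order $d/N$. When $d\asymp N/\log N$ and $h^2\asymp1/N$, this takes about $(b/a)d\log N$ observations.

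**Remark 3.1 (The Source of the Loss).** Sparse dummy regressors can produce a logarithm without feedback, because some directions are never sampled. The statement about $\mathcal W$ excludes that explanation. On $\mathcal W$, least squares with strictly exogenous errors would have variance at most $\sigma^2/(aN)$. Ignorance of the pricing rule also matters. If the $\Sigma_t$ were recorded, then $N^{-1}\sum_t\alpha'\Sigma_t^{-1}V_t'Y_t$ would be unbiased on $\mathcal P_N$ for every $d$.

**Remark 3.2 (Scope).** At $d\asymp N/\log N$, the condition $I=o(d)$ means that $T/\log N\to\infty$. Some such condition is needed, since a cross-section larger than $d$ may allow a separate regression in each period (Zhang et al., 2020). The least favorable pricing rules depend on $\beta_0$, are nonstationary and have long memory. We make no lower bound claim for stationary mixing designs.

## 4 Sufficient Conditions for First Stage Estimators

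CGST observe that treatments built from one price need only one price regression. For such treatments, the rates in Assumption 3.3 do not involve $d$.

**Lemma 4.1 (Affine Treatments).** *In Example 1, let $W_{it}$ be part of $Z_t$. Put $p_{it}=\mathbb E[P_{it}\mid\Phi_t,Z_t]$ and $\hat m_{it}=\hat p_{it}W_{it}$. Suppose that*
$$\mathrm{Var}(P_t\mid\Phi_t,Z_t)\preceq B\,\mathrm{Id},\qquad I^{-1}\sum_i\mathbb E[W_{it}W_{it}'\mid\Phi_t]\preceq B\,\mathrm{Id}.$$
*Let $\max_i|\hat p_{it}-p_{it}|\le e_{1t}$ and $\max_i|R_{it}|\le e_{2t}$, where $e_{1t}$ and $e_{2t}$ are $\Phi_t$-measurable. Then $\mathbf m_t^2\le Be_{1t}^2$ and $\mathbf l_t^2\le(1+B^2)e_{2t}^2$.*

If the elasticities $W_{it}'\beta_0$ are bounded, $|R_{it}|$ is at most a constant times the sum of the two scalar prediction errors. It then suffices that their uniform bounds are $o(N^{-1/4})$ in root mean square over time.

## A Notation

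The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $F$ for the standard normal distribution function and $\mathrm{TV}$ for total variation distance. We use two standard results.

**(A1)** (Davidson and Szarek, 2001, Theorem II.13.) Let $G$ be a $j\times k$ standard Gaussian matrix with $j\le k$. With probability at least $1-2e^{-x^2/2}$, all $j$ singular values of $G$ lie within $\sqrt j+x$ of $\sqrt k$. In particular, $\mathbb E\|G\|^2=O(j+k)$.

**(A2)** (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it.) Consider a martingale difference array. If its conditional variances sum to $\sigma^2+o_P(1)$ and its conditional fourth moments sum to $o_P(1)$, its sum converges in law to $N(0,\sigma^2)$.

## B Proofs of the Upper Bounds

Write $\xi=bd$ and $f_t=\|r_t\|^2$. Then $0\le q_t\le\xi$, $\eta_t\le1/\xi$ and $\|w_t\|^2=\eta_t^2f_tq_t$. We have
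$$f_t(1-\eta_tq_t)^2\le f_{t+1}\le f_t(1-2\eta_tq_t+\eta_t^2\xi q_t)\le f_t(1-\eta_tq_t). \tag{B.1}$$
The first inequality is Cauchy–Schwarz applied to $r_t'r_{t+1}=f_t(1-\eta_tq_t)$. The second follows by expanding the square and using $\|X_t\|^2\le\xi$.

**Lemma B.1 (Weights).** *Let $n>0$. On every sample path, $\eta_t\|r_t\|\le6/n$ for all $t$. If $Q_T\ge n$, then*
$$\frac n{(n+\xi)^2}\le\sum_t\|w_t\|^2\le\frac{n+38\xi+7\xi\log(1+n/\xi)}{n^2},\qquad f_{T+1}\le e^{-(Q_T-n-\xi)/\xi}.$$

*Proof.* Let $t^*$ be the last period with $Q_{t-1}<n$. For $t\le t^*$, put $x_t=n+\xi-Q_{t-1}=1/\eta_t>\xi$ and $u_t=f_t/x_t^2$. Thus $u_1=(n+\xi)^{-2}$.

For $t<t^*$ we have $x_{t+1}=x_t-q_t$ and $x_t\le2x_{t+1}$. By (B.1),
$$1\le\frac{u_{t+1}}{u_t}\le1+\frac{\xi q_t}{x_{t+1}^2}\le\exp\Big(\frac{2\xi}{x_{t+1}}-\frac{2\xi}{x_t}\Big).$$
Hence, for $t\le t^*$,
$$u_1\le u_t\le u_1e^{2\xi/x_t}\le u_1(1+7\xi/x_t). \tag{B.2}$$
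This proves the first claim for $t\le t^*$.

Now suppose that $Q_T\ge n$, as is automatic when $t^*<T$. Then $n\le Q_{t^*}\le n+\xi$ and $x_{t^*}\le2\xi$, so $f_{t^*}\le4e^2\xi^2u_1\le30\xi^2u_1$. For $t>t^*$ we have $\eta_t=1/\xi$ and $f_t\le f_{t^*}$, which completes the first claim.

For $t\le t^*$, use $\|w_t\|^2=u_tq_t$, the bounds (B.2), and
$$\sum_{t\le t^*}q_t/x_t\le1+\log(x_1/x_{t^*})\le1+\log(1+n/\xi).$$
For $t>t^*$, (B.1) gives $\|w_t\|^2\le(f_t-f_{t+1})/\xi$, and these terms sum to at most $30\xi u_1$. Together these give both bounds on $\sum_t\|w_t\|^2$. Finally, $f_{t+1}\le f_te^{-q_t/\xi}$ for $t>t^*$, and $f_{t^*+1}\le1$. ∎

*Proof of Theorem 3.1.* Since $\sum_tX_t'w_t=\alpha-r_{T+1}$, equation (2.3) gives
$$\hat\theta-\theta_0=\sum_tw_t'U_t-r_{T+1}'\beta_0+\sum_t\eta_tR_t'V_tr_t+\sum_t\eta_tR_t'\Delta_tr_t. \tag{B.3}$$
Both $r_t$ and $\eta_t$ are $\Phi_t$-measurable. Also $\mathbb E[X_t'X_t\mid\Phi_t]\succeq\mathbb E[V_t'V_t\mid\Phi_t]$, so $\mathbb E[q_t\mid\Phi_t]\ge aI$. In particular $aI\le\xi$. In part (a) we have $n\asymp N$ and $\xi=O(N/\log N)$, and therefore $T\to\infty$.

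**Step 1: Bias.** Let $0<\epsilon<1$ and $\lambda=\epsilon/\xi$. Then $\mathbb E[e^{-\lambda q_t}\mid\Phi_t]\le\exp\{-\lambda(1-\epsilon/2)aI\}$. Markov's inequality gives
$$P\{Q_T\le(1-\epsilon)aN\}\le\exp\{-\epsilon^2aN/(2\xi)\}.$$
Take $\epsilon=(\log N)^{-1/3}/2$. With probability tending to one, $Q_T-n\ge\xi\log N+\epsilon aN$. Since $\epsilon N/\xi\to\infty$, Lemma B.1 gives $f_{T+1}=o_P(1/N)$ and $n\sum_t\|w_t\|^2\to_P1$.

**Step 2: Normality.** The terms $\sqrt n\,w_t'U_t$ are martingale differences. Their conditional variances sum to $\sigma^2+o_P(1)$. Since $n\|w_t\|^2\le36\xi/n\to0$, their conditional fourth moments sum to $o_P(1)$. So (A2) applies.

**Step 3: First stage.** The third term of (B.3) is a martingale with second moment at most $36N\bar{\mathbf l}^2/n^2=o(1/N)$. By Cauchy–Schwarz, the fourth has expected absolute value at most $6N\bar{\mathbf m}\bar{\mathbf l}/n=o(N^{-1/2})$.

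**Step 4: Variance estimate.** Stack all periods. Dropping $R$ changes $\sqrt N\hat\sigma$ by at most $\|R\|=o_P(\sqrt N)$. Moreover,
$$\|U\|^2-4L\|X'U\|\le\min_{\|\beta\|\le L}\|U+X(\beta_0-\beta)\|^2\le\|U\|^2.$$
Here $\mathbb E\|X'U\|^2\le\sigma^2N\xi=o(N^2)$ and $\mathbb E(\|U\|^2/N-\sigma^2)^2\le K/T$. Hence $\hat\sigma\to_P\sigma$. Since $n/(aN-\xi\log N)\to1$, part (a) follows.

For part (b), the last two terms of (B.3) vanish and $\eta_t=1/\xi$. By (B.1), $\sum_t\|w_t\|^2\le1/\xi$ and $\mathbb Ef_{T+1}\le(1-aI/\xi)^T\le e^{-aN/\xi}$. ∎

*Proof of Lemma 4.1.* We have $\|\Delta_ty\|^2\le e_{1t}^2\sum_i(W_{it}'y)^2$ and $\|R_t\|^2\le Ie_{2t}^2$. Also
$$\mathbb E[(R_t'V_ty)^2\mid\Phi_t,Z_t]\le B\sum_iR_{it}^2(W_{it}'y)^2.$$
Take expectations given $\Phi_t$. ∎

## C Proofs of the Lower Bounds

Rescale the outcome so that $\sigma=1$. Assume $I+\log N=o(d)$, and fix $a<\bar a\le\bar b<b$. Constants implied by $O(\cdot)$ depend only on these four numbers and $L$. The number $\epsilon>0$ is small and fixed, and $N$ is large given $\epsilon$.

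**Proposition C.1 (Two Nearby Mixtures).** *Let $N_0=IT_0$ with $0\le T_0\le T$. Put $N_1=N-N_0$ and $c=\epsilon/(N+d)$. Suppose that $h>0$ satisfies*
$$\Lambda:=h^2\exp\Big\{\frac{\bar aN_1}{\bar b(d-1)}\Big\}\le\epsilon^2cd. \tag{C.1}$$
*Then there are laws $P_{\varsigma,\beta}$, indexed by $\varsigma=\pm1$ and $\beta\in\mathbb R^d$, with coefficient $\beta$ and i.i.d. Gaussian errors, that belong to $\mathcal P_N$ whenever $\|\beta\|\le L$. Their mixtures $M_\varsigma$ over $\beta\sim N(\varsigma h\alpha,c\,\mathrm{Id})$ satisfy*
$$\mathrm{TV}(M_+,M_-)\le2F(h\sqrt{\bar aN_0})-1+O(\epsilon).$$
*If $d=o(N)$, then also $M_\varsigma(\mathcal W)\to1$.*

*Proof.* We first build an untruncated process with designs $X_t$ and outcomes $Y_t=X_t\beta+U_t$. Each $U_t$ is standard normal and independent of everything drawn before it. In each period $s_t\in\mathbb R^I$ is a fresh vector of independent entries $\pm\sqrt{\bar a}$ with equal probabilities, and $\hat s_t=s_t/\|s_t\|$. The design has the form
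$$X_t=H_ts_te_t'+\Gamma_t, \tag{C.2}$$
where $e_t$ is a unit vector and $\Gamma_te_t=0$. Put $\Pi_t=\mathrm{Id}-e_te_t'$. The *history* consists of the past values of $(s_t,\Gamma_t,Y_t)$.

**Step 1: Open periods.** Call a period *open* if $e_t=\alpha$, $H_t=\mathrm{Id}$, and $\Gamma_t$ has fresh independent $N(0,\bar b\Pi_t)$ rows. The first $T_0$ periods are open. Stack their data as $(X,Y)$.

Given $X$, the mixture law of $Y$ is $N(\varsigma hX\alpha,\mathrm{Id}+cXX')$, and $\|X\alpha\|^2=\bar aN_0$. The two laws of this part of the history are therefore within $2F(h\sqrt{\bar aN_0})-1$ in total variation. At $t=T_0+1$ the posterior is
$$\beta\mid\text{history}\sim N(\mu_t+\varsigma\delta_t,\Omega_t), \tag{C.3}$$
with $\Omega_t=(c^{-1}\mathrm{Id}+X'X)^{-1}$, $\mu_t=\Omega_tX'Y$ and $\delta_t=h\Omega_t\alpha/c$. These three functions of the history do not involve $\varsigma$, and $0<\|\delta_t\|\le h$.

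**Step 2: Masked periods.** Suppose that (C.3) holds at the start of period $t>T_0$. Define
$$v_t=\frac{\bar aI\|\delta_t\|^2}{\bar b(d-1)^2}.$$
Let $\tau$ be the first $t>T_0$ at which one of the following fails:
$$\Big\|\sum_{u<t}X_u'X_u\Big\|\le\frac1{2c},\qquad\|\delta_t\|^2\le\epsilon cd,\qquad\sum_{T_0<u\le t}v_u\le\epsilon c. \tag{C.4}$$
Set $\tau=T+1$ if none fails. Periods from $\tau$ onward are open.

For $T_0<t<\tau$, Step 3 shows that $\Omega_t\succeq(c/2)\mathrm{Id}$. Take $e_t=\delta_t/\|\delta_t\|$. Draw a fresh $G_t$ with independent $N(0,\bar b\Pi_t)$ rows, and set
$$\nu_t=-\frac{\varsigma\|\delta_t\|}{d-1}\Pi_t\Omega_t^{-1}(\beta-\mu_t-\varsigma\delta_t),\qquad A_t=(\mathrm{Id}-v_t\Pi_t\Omega_t^{-1}\Pi_t)^{1/2},$$
$$\Gamma_t=s_t\nu_t'+G_t+\hat s_t\hat s_t'G_t(A_t-\mathrm{Id}),\qquad H_t=\frac{\Gamma_t\Gamma_t'}{\bar b(d-1)}. \tag{C.5}$$
Also define
$$J_t=-\frac{\|\delta_t\|\,\Gamma_t's_t}{\bar b(d-1)},\qquad\delta_{t+1}=\delta_t+J_t,\qquad\bar\Omega_t=\Omega_t-v_t\Pi_t.$$

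*Claim.* Under either mixture, given the history and $s_t$, the matrix $\Gamma_t$ has independent $N(0,\bar b\Pi_t)$ rows. Given also $\Gamma_t$, the law of $\beta$ is $N(\mu_t+\varsigma\delta_{t+1},\bar\Omega_t)$.

To prove the claim, drop the index $t$ and generate the pair in the order just stated. Then $J\sim N(0,v\Pi)$, so $\beta$ has the marginal law (C.3). It remains to check that the law of $\Gamma$ given $\beta$ is (C.5).

Put $g=\Gamma'\hat s$. Then $J=-\lambda g$ with $\lambda=\|\delta\|\|s\|/\{\bar b(d-1)\}$, and $\lambda^2\bar b=v$. The matrix $(\mathrm{Id}-\hat s\hat s')\Gamma$ is independent of $(g,\beta)$, and $\mathrm{Cov}(g,\beta)=-\varsigma\lambda\bar b\Pi$. Gaussian conditioning gives
$$g\mid\beta\sim N\big(\|s\|\nu,\ \bar b(\Pi-v\Pi\Omega^{-1}\Pi)\big).$$
This is the law of $\|s\|\nu+AG'\hat s$. Since $\Gamma=\hat sg'+(\mathrm{Id}-\hat s\hat s')\Gamma$, we obtain (C.5). The claim follows.

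Because $\Gamma_te_t=0$ and $e_t'J_t=0$, we have the key identity
$$X_t\delta_{t+1}=\|\delta_t\|H_ts_t+\Gamma_tJ_t=0. \tag{C.6}$$
Hence the predictive law of $Y_t$ is $N(X_t\mu_t,\mathrm{Id}+X_t\bar\Omega_tX_t')$ for both signs. After $Y_t$ is observed, (C.3) holds at $t+1$ with
$$\Omega_{t+1}^{-1}=\bar\Omega_t^{-1}+X_t'X_t,\qquad\mu_{t+1}=\mu_t+\Omega_{t+1}X_t'(Y_t-X_t\mu_t).$$
These again do not involve $\varsigma$. So the history has the same transition law under both mixtures in every masked period. By coupling, their total variation distance is at most
$$2F(h\sqrt{\bar aN_0})-1+P(\tau\le T), \tag{C.7}$$
where the last probability is computed under either mixture.

**Step 3: The posterior covariance stays large.** If $\Omega_u\succeq(c/2)\mathrm{Id}$ and $v_u\le c/4$, then
$$\bar\Omega_u^{-1}\preceq(\Omega_u-v_u\mathrm{Id})^{-1}\preceq\Omega_u^{-1}+8v_uc^{-2}\mathrm{Id}.$$
By induction and (C.4), for $T_0<t<\tau$ and $\epsilon\le1/16$,
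$$\Omega_t^{-1}\preceq c^{-1}\mathrm{Id}+\sum_{u<t}X_u'X_u+8c^{-2}\sum_{T_0<u<t}v_u\,\mathrm{Id}\preceq\frac2c\,\mathrm{Id}.$$

**Step 4: Early stopping is unlikely.** Work under either mixture. In every period, given the history and $s_t$, the rows of $\Gamma_t$ are independent $N(0,\bar b\Pi_t)$. After enlarging the probability space, we can write $\Gamma_t=\tilde G_t\Pi_t$, where the stacked matrix $\tilde G$ has i.i.d. $N(0,\bar b)$ entries. The second moment of a Wishart matrix gives
$$\mathbb E\|(H_t-\mathrm{Id})s_t\|^2\le\bar aI\,\frac{I+1}{d-1}. \tag{C.8}$$
Since $X_t-\tilde G_t=(H_ts_t-\tilde G_te_t)e_t'$, it follows that $\mathbb E\|X_t-\tilde G_t\|_F^2=O(I)$. With (A1), this gives $\mathbb E\|\sum_tX_t'X_t\|=O(N+d)$. The first condition in (C.4) therefore fails with probability $O(\epsilon)$.

Put $\kappa=\bar aI/\{\bar b(d-1)\}$. In a masked period, $\|\delta_{t+1}\|^2=\|\delta_t\|^2+\|J_t\|^2$ has conditional mean $(1+\kappa)\|\delta_t\|^2$. Also $v_t=\kappa\|\delta_t\|^2/(d-1)$. Summing a geometric series,
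$$\mathbb E\|\delta_\tau\|^2\le h^2(1+\kappa)^{T-T_0}\le\Lambda,\qquad\mathbb E\sum_{T_0<u\le\tau\wedge T}v_u\le\frac\Lambda{d-1}.$$
By (C.1) and Markov's inequality, the other two conditions cause stopping with probability at most $3\epsilon$. Thus $P(\tau\le T)=O(\epsilon)$.

**Step 5: Admissibility.** For fixed $(\varsigma,\beta)$, define $P_{\varsigma,\beta}$ by making two changes.

- Use $D_t=V_t=X_t1\{\|X_t\|^2\le bd\}$ as the treatment. After a truncation, make all later periods open.
- Before each masked period, check that $\|\Omega_t^{-1}(\beta-\mu_t-\varsigma\delta_t)\|^2\le8d/c$. If the check fails, make this and all later periods open.

In every remaining masked period, (C.4) and Step 3 give $\|\nu_t\|^2\le32\epsilon$ and $\|A_t-\mathrm{Id}\|\le2\epsilon$. Take $\Phi_t$ to be the history. Lemma D.1 then verifies (2.2) and Assumption 3.1 for every $\beta$.

By the same lemma, a truncation occurs with probability at most $2Te^{-\epsilon^2d/2}$. Under the untruncated mixture, (C.3) and Step 3 show that each check fails with probability at most $P(\chi_d^2>4d)\le e^{-d/2}$. Since $\log N=o(d)$, the two changes alter each mixture by $o(1)$ in total variation. With (C.7) and Step 4, this proves the stated bound.

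**Step 6: The Gram matrix.** Let $d=o(N)$, and put $X_t^\circ=s_te_t'+\Gamma_t$. Under the untruncated mixture, its rows are conditionally independent and uniformly sub-Gaussian. Their covariance is $\Sigma_t^\circ=\bar ae_te_t'+\bar b\Pi_t\succeq\bar a\,\mathrm{Id}$.

For a fixed unit $y$, the sum $\sum_t(\|X_t^\circ y\|^2-Iy'\Sigma_t^\circ y)$ consists of $N$ conditionally sub-exponential martingale differences. By Bernstein's inequality, for each $x>0$ it exceeds $xN$ in absolute value with probability exponentially small in $N$. A union bound over a $1/4$-net of size $9^d$ gives
$$\Big\|\sum_t(X_t^{\circ\prime}X_t^\circ-I\Sigma_t^\circ)\Big\|=o_P(N).$$
By (C.8), $\sum_t\|X_t-X_t^\circ\|_F^2=o_P(N)$. Since $\bar a>a$, we conclude that $M_\varsigma(\mathcal W)\to1$. ∎

*Proof of Theorem 3.2.* **Step 1: Reduction to testing.** Suppose that $\check\theta$ satisfies (3.1) with $r<h-\epsilon^{1/4}N^{-1/2}$, where $h$ satisfies (C.1).

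Under either prior, $\mathbb E\|\beta\|^2\le2\epsilon$, so $\|\beta\|>L$ has probability $O(\epsilon)$. By Chebyshev's inequality, $|\alpha'\beta-\varsigma h|>\epsilon^{1/4}N^{-1/2}$ has probability at most $\sqrt\epsilon$. Hence both $M_+(\check\theta\le0)$ and $M_-(\check\theta>0)$ are at most $p+O(\sqrt\epsilon)$. Their sum is at least $1-\mathrm{TV}(M_+,M_-)$. So there is a constant $C$ such that
$$F(-h\sqrt{\bar aN_0})>p+C\sqrt\epsilon\quad\Longrightarrow\quad\rho_N(p)\ge h-\epsilon^{1/4}N^{-1/2}. \tag{C.9}$$
This argument uses only Gaussian errors. When $d=o(N)$, intersecting the error events with $\mathcal W$ changes the mixture probabilities by $o(1)$. The last two statements of the theorem therefore follow along with the rest.

**Step 2: The case $\gamma\le1$.** If $\gamma>0$, fix $0<\pi<\gamma a\bar b/(\bar ab)$. If $\gamma=0$, take $\pi=0$. Let $N_1=I\lfloor\pi T\rfloor$ and $h=z/\sqrt{\bar aN_0}$, where $0<z<z_p$. Since $T\to\infty$, we have $N_0/N\to1-\pi$.

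If $\gamma>0$, then $\Lambda$ is at most a negative power of $N$, while $cd\asymp1/\log N$. If $\gamma=0$, then $\Lambda=O(1/N)$, while $Ncd\to\infty$. In both cases (C.1) holds for large $N$. For small $\epsilon$, (C.9) gives
$$\liminf\sqrt N\rho_N(p)\ge\frac z{\sqrt{\bar a(1-\pi)}}-\epsilon^{1/4}.$$
Let $\epsilon\to0$, and then let $z\to z_p$, $\bar a\to a$, $\bar b\to b$ and $\pi\to\gamma$. This proves the lower bound in (a). For $\gamma=1$ it gives $\sqrt N\rho_N(p)\to\infty$. That is the lower bound in (b), because $aN/(bd)\sim\log N$ in this case.

**Step 3: The remaining cases.** Take $N_0=0$, and choose $h$ to give equality in (C.1):
$$h^2=\epsilon^3\frac d{N+d}\exp\Big\{-\frac{\bar aN}{\bar b(d-1)}\Big\}.$$
The premise of (C.9) holds for small $\epsilon$, since $p<1/2$. If $\liminf d/N>0$, then $h$ is bounded away from zero. This proves (c).

Suppose instead that $\gamma>1$ and $d=o(N)$. Take $(\bar a,\bar b)$ close enough to $(a,b)$ that $\bar ab/(a\bar b)<\gamma$. Then $\sqrt Nh\to\infty$, so $\rho_N(p)\ge h/2$ eventually. Since $\log(N/d)=o(N/d)$,
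$$\log h=-(1+o(1))\frac{\bar aN}{2\bar bd}.$$
Letting $(\bar a,\bar b)\to(a,b)$ gives the lower bound in (b).

**Step 4: Upper bounds.** Theorem 3.1(a) holds along every sequence of laws in $\mathcal P_N$, and hence uniformly. This gives the upper bound in (a).

In (b), we have $bd\ge N^{1-o(1)}$ and $aN/(bd)\le(1+o(1))\log N$. Also $aN/(bd)\to\infty$. The bound of Theorem 3.1(b) is therefore at most $\exp\{-(1-o(1))aN/(bd)\}$. Chebyshev's inequality completes the proof. ∎

## D Supplementary Lemma

**Lemma D.1 (Admissible Designs).** *Let $e$ be a unit vector and $\Pi=\mathrm{Id}-ee'$. Let $s$ and $G$ be independent and distributed as in Appendix C. For fixed $\nu$ and $A$ with $\|\nu\|^2\le32\epsilon$ and $\|A-\mathrm{Id}\|\le2\epsilon$, put*
$$\Gamma=s\nu'+G+\hat s\hat s'G(A-\mathrm{Id}),\qquad X=Hse'+\Gamma,$$
*where $H$ is either $\mathrm{Id}$ or $\Gamma\Gamma'/\{\bar b(d-1)\}$. For small $\epsilon$ and large $N$, uniformly in $(e,\nu,A)$,*
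$$P(\|X\|^2>bd)\le2e^{-\epsilon^2d/2}.$$
*Moreover, $V=X1\{\|X\|^2\le bd\}$ has mean zero, and $aI\le\mathbb E\|Vy\|^2\le bI$ for every unit vector $y$.*

*Proof.* Changing the signs of both $s$ and $G$ changes the sign of $X$. Hence $\mathbb EV=0$.

By (A1) and $I=o(d)$, there is an event $\mathcal E$ of probability at least $1-2e^{-\epsilon^2d/2}$ on which all $I$ singular values of $G$ equal $\sqrt{\bar bd}\,(1+O(\epsilon))$. On $\mathcal E$,
$$\|\Gamma-G\|\le\sqrt{32\epsilon\bar aI}+2\epsilon\|G\|=O(\epsilon\sqrt d).$$
Therefore $\|H-\mathrm{Id}\|=O(\epsilon)$ and $\|X\|\le\sqrt{\bar bd}\,(1+O(\epsilon))\le\sqrt{bd}$ on $\mathcal E$.

Let $X^\circ=se'+G$. For a unit vector $y$, we have $\mathbb E\|X^\circ y\|^2\in[\bar aI,\bar bI]$ and $\mathbb E\|X^\circ y\|^4=O(I^2)$. On $\mathcal E$,
$$\|(X-X^\circ)y\|\le O(\sqrt{\epsilon I})+|\hat s'G(A-\mathrm{Id})y|.$$
The last term has second moment at most $4\epsilon^2\bar b$. It follows that
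$$\mathbb E\big[\|Vy\|^21_{\mathcal E}\big]=\mathbb E\|X^\circ y\|^2+O(\sqrt\epsilon\,I)+o(I).$$
The complement of $\mathcal E$ contributes at most $2bd\,e^{-\epsilon^2d/2}=o(1)$. Since $a<\bar a\le\bar b<b$, the claim follows. ∎
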